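# Identifying Diffusions from Non-sequence Data with an Unknown Time Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dynamical systems can be observed only through unordered snapshots of different individuals, taken at unrecorded times. Huang and Schneider showed that finite Markov models can be learned from sets of such snapshots. Their guarantee requires geometric times, and Dirichlet initial distributions centered at the stationary distribution. We study their sampling scheme for continuous states, with the time distribution and the Dirichlet parameters all unknown.

For a smooth elliptic diffusion on a compact manifold without boundary, under a full-rank condition, we prove that three observations per set determine the drift and the diffusion matrix up to the unit of time, unless the dynamics has a continuous symmetry. We characterize exactly which generators can be confused. The time distribution is arbitrary, and neither reversibility nor stationarity is assumed. The result persists under an unknown embedding with unknown additive noise. If time distributions are required to have at least polynomial mass near zero, then the compactness, rank and symmetry conditions can be dropped for directly observed states. Finally, for unit diffusion on a torus, a drift linear in known features and a regular time density, we give an estimator whose sample complexity is polynomial in the dimension.

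## 1 Introduction

A galaxy is seen at one moment of its life, and a cell is destroyed when it is measured. A dynamic model of such objects has to be inferred from snapshots that carry neither an order nor a time stamp. Huang and Schneider [12] asked which assumptions make this possible. In their scheme the data come in sets. Each set has its own random initial distribution, and each member evolves for its own hidden time. Third-order moments reveal the expected transition matrix $T=\mathbb E_t[P^t]$ up to a permutation. Stationarity and distinct stationary probabilities fix the permutation. Geometric times and a zero entry of $P$ then give $P$.

The motivating systems, however, have continuous states and are usually far from equilibrium. Moreover, an experimenter who cannot observe the times seldom knows their distribution. For finite chains this last difficulty is fatal without further structure (Section 4). Barsotti et al. [5] overcome it for ordered data by using a known sparsity pattern and the commutation of $P$ with $T$.

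Existing guarantees for diffusions need more temporal information or more structure. A single population density does not determine the rotational part of the drift [19]. Time-stamped marginals identify gradient drifts [13], linear systems [8], and more general drifts under a rank condition when the diffusion is known [15]. Correlations between two and three relatives have been used for finite chains on known pedigrees [10].

Even ordered observations at a known, fixed lag pose the *aliasing problem*: different generators can have the same transition operator [17]. Reversibility rules this out [9a]. The nonparametric spectral theory accordingly treats scalar or reversible diffusions [9b, 16], including scalar ones sampled at random times [6]. We know of no earlier identification theorem for general irreversible diffusions from a single transition operator.

We show that neither the times, nor their distribution, nor the initial states are needed. Our main result, Theorem 4, concerns smooth elliptic diffusions on a compact manifold with injective expected transition operator. Two such generators can produce the same non-sequence data if and only if
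$$L=L_0+z,\qquad \tilde L=c\,(L_0+\tilde z),$$
where $c>0$ and the vector fields $z,\tilde z$ commute with a common generator $L_0$.

If enough individuals are observed very early, the proof reads the generator from high-frequency moments. The main difficulty is the opposite case, where the data need contain no short transitions at all. There we prove a rigidity theorem: the *range* of the expected transition operator already determines the diffusion matrix up to scale. A commutator argument then recovers the drift.

Section 2 presents the spectral tools and the rigidity theorem. Section 3 gives the generative process and the guarantees. Section 4 shows by examples which hypotheses cannot be removed, and Section 5 concludes. Proofs are in the appendices.

## 2 Spectral Rigidity

Let $M$ be a connected smooth $d$-dimensional manifold without boundary. A *generator* is an operator given in coordinates by
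$$L=\sum_{i,j}a^{ij}\partial_i\partial_j+\sum_i b^i\partial_i,$$
with smooth real coefficients and positive definite $a$, whose diffusion does not explode. The matrix $a^{-1}$ is a Riemannian metric, with volume $\operatorname{vol}(a)=\int(\det a)^{-1/2}$. A *continuous symmetry* of $L$ is a nonzero smooth vector field that commutes with $L$.

A *clock* is any probability distribution $\rho$ on $(0,\infty)$. Put
$$g(\zeta)=\int e^{-t\zeta}\rho(dt),\qquad \ell(\mu)=-\log g(\mu)\quad(\mu\ge0),\qquad T=\int e^{tL}\rho(dt).$$
The function $\ell$ is increasing, concave and unbounded. The *expected transition operator* $T$ acts on functions. Multiplying $L$ by $c$ and dividing all times by $c$ leaves $T$ unchanged, so the unit of time is never identifiable.

Call $\rho$ *early* if, for some finite $p$, $\rho((0,t])\ge t^p$ for all small $t$. This is equivalent to $\ell(\mu)=O(\log\mu)$, because
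$$g(\mu)\ge e^{-1}\rho((0,1/\mu]),\qquad g(t^{-2})\le\rho((0,t])+e^{-1/t}.$$
Gamma clocks are early. Log-normal clocks and clocks bounded away from zero are not.

For the rest of this section $M$ is compact, and $L^2$ refers to a fixed smooth positive density. Let $A$ be a generator or the adjoint of one, and write
$$A=-S+v+h.$$
Here $S=-\operatorname{div}(a\nabla)$ is self-adjoint with eigenvalues $\mu_1\le\mu_2\le\cdots$, the operator $v$ is skew-adjoint of order one, and $h$ is a real function. We use three classical facts.

- **(F1)** $\sup_t\|e^{tA}\|<\infty$. Indeed, $e^{tL}$ is a contraction on $L^2$ of its smooth positive invariant density.
- **(F2)** The spectrum of $A$ is discrete. Its generalized eigenfunctions are smooth and span a dense subspace of $L^2$ [1, 3]. Applying powers of $(1-A)^{-1}$ gives density in $C^\infty$.
- **(F3)** The number of eigenvalues of $-A$ with real part at most $\mu$, counted with algebraic multiplicity, is
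$$c_d\operatorname{vol}(a)\mu^{d/2}+O(\mu^{(d-1)/2}),$$
where $c_d>0$ depends only on $d$. The same holds for $S$. The statement for $S$ is due to Hörmander [11], and it passes to $-A$ by the comparison theorem of Markus and Matsaev [14]; see also [3].

Our counterpart of the full-rank assumption in [12] is the following.

**Condition 1.** *$T$ is injective on $C^\infty(M)$.*

By (F2) for $L^*$, this holds exactly when $g$ has no zero on the spectrum of $-L$. That spectrum lies in $\{\operatorname{Re}\zeta>0\}\cup\{0\}$. So the condition holds for every $L$ if the clock is deterministic, gamma, or uniform on an interval. For any clock and any $L$, it holds for $cL$ for all but countably many $c>0$.

Throughout, a tilde marks the objects of a second model.

**Theorem 1 (rigidity).** *Let $M$ be compact, and let each of $A,\tilde A$ be a generator or the adjoint of one. Put $T=\int e^{tA}\rho(dt)$ and $\tilde T=\int e^{t\tilde A}\tilde\rho(dt)$. Suppose that $\tilde T=TG$, where $G$ is bounded and invertible on $L^2$.*

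1. *If $\rho$ is early, then so is $\tilde\rho$.*
2. *If $\rho$ is not early, then $\tilde a=ca$ for a constant $c>0$.*

The proof is in Appendix A. Eigenfunction expansions of an irreversible generator can be very badly conditioned, so we use only traces and determinants on invariant subspaces. If $a$ and $\tilde a$ are not proportional, the low eigenspaces of the two operators differ in a positive fraction of their dimensions. Together they would give $T$ more large singular values than it can have.

## 3 Learning from Non-sequence Data

We first treat directly observed diffusions, then hidden ones, and then estimation.

### 3.1 Diffusions

As a running example, take $L=\partial^2+\beta\partial$ on the circle, so that $Te^{inx}=g(n^2-i\beta n)e^{inx}$. Let the members of a set start from one uniformly distributed point.

Pairs reveal only $|g(n^2-i\beta n)|$, which does not show the direction of motion. Triples reveal $g(n^2-i\beta n)^2\,g(4n^2+2i\beta n)$. For an exponential clock its phase is asymptotic to $3\beta/(2n)$, so $\beta$ is visible. For a deterministic clock the phase vanishes, because the drift merely rotates the unknown starting point. We will see that motion along symmetries is the only obstruction.

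A *model* $(L,\rho,\nu,\alpha_0)$ consists of a generator, a clock, a smooth positive probability density $\nu$, and a number $\alpha_0\ge0$. All four are unknown. Sets are generated independently, as in [12]:

- Draw an initial distribution $\pi^{(0)}$ from the Dirichlet process with mean $\nu$ and concentration $\alpha_0$. For $\alpha_0=0$ this is a point mass at a draw from $\nu$.
- Independently for $i=1,\dots,n$:
  - draw a time $t_i\sim\rho$ and an initial state $s_i\sim\pi^{(0)}$;
  - run the diffusion from $s_i$ for time $t_i$, and record only its final state $x_i$.

The observations are exchangeable, so their indices carry no information. Two models are *equivalent* if they give the same law for $(x_1,x_2,x_3)$.

Put $\kappa_2=1/(\alpha_0+1)$ and $\kappa_3=2/((\alpha_0+1)(\alpha_0+2))$. The Dirichlet moments used in [4, 12] give $\mathbb Ef(x_1)=\nu(Tf)$ and, for $r=2,3$,
$$\mathbb E\prod_{i=1}^r f_i(x_i)=\kappa_r\,\nu\Big(\prod_{i=1}^rTf_i\Big)+\text{terms having a factor }\nu(Tf_i).\tag{1}$$

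Write $C_\varphi f=f\circ\varphi$. The unknown permutation of [12] now becomes an unknown diffeomorphism.

**Theorem 2.** *Let $M$ be compact. If two models are equivalent and the first satisfies Condition 1, then so does the second, $\tilde\alpha_0=\alpha_0$, and $\tilde T=C_\varphi T$ for a diffeomorphism $\varphi$.*

The proof is in Appendix B. The principle that three conditionally independent measurements determine a continuous latent variable up to relabeling is familiar from Hu and Schennach [18]. Our task is to remove the relabeling and the clock together. For early clocks this can be done locally.

**Theorem 3.** *Let $M$ be arbitrary, for example $\mathbb R^d$. If two models with early clocks are equivalent, then $\tilde L=cL$ for some $c>0$, and $\tilde\nu=\nu$.*

The proof is in Appendix C, and it does not use Condition 1. The main theorem allows every clock.

**Theorem 4.** *Let $M$ be compact. Suppose that two models are equivalent and the first satisfies Condition 1. Then there are a constant $c>0$, a generator $L_0$, and vector fields $z,\tilde z$ commuting with $L_0$, such that*
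$$L=L_0+z,\qquad\tilde L=c\,(L_0+\tilde z).\tag{2}$$
*If $L$ has no continuous symmetry, or if $\rho$ is early, then $\tilde L=cL$.*

*Conversely, any two generators of the form (2) belong to models that satisfy Condition 1 and give the same law for sets of every size.*

The proof is in Appendix D. For example, consider $\Delta+b\cdot\nabla$ on a flat torus. A continuous symmetry must preserve the metric, so it is a constant vector field. The generator is therefore identified up to scale unless $b$ is invariant under all translations in some direction.

The same proof addresses the aliasing problem, without Condition 1.

**Corollary 1.** *Let $M$ be compact and let $L$ have no continuous symmetry. If $\int e^{tL}\rho(dt)=\int e^{t\tilde L}\tilde\rho(dt)$ for a generator $\tilde L$ and any two clocks, then $\tilde L=cL$. In particular, $e^{L}=e^{\tilde L}$ implies $L=\tilde L$.*

### 3.2 Hidden Diffusions

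Now suppose that we observe only
$$y_i=F(x_i)+\epsilon_i\in\mathbb R^D.$$
The compact manifold $M$, its dimension and the smooth embedding $F$ are unknown. The noises $\epsilon_i$ are i.i.d. and independent of the states. Their distribution is arbitrary and unknown.

**Theorem 5.** *Suppose that two hidden models satisfy Condition 1 and give the same law for $(y_1,y_2,y_3)$. After a translation is moved between $\tilde F$ and its noise, the noise laws agree and $\tilde F(\tilde M)=F(M)$. When $\tilde M$ is identified with $M$ through $F^{-1}\circ\tilde F$, the two models are equivalent, so Theorem 4 applies.*

The proof is in Appendix E. The noise is removed by a deconvolution theorem of Gassiat, Le Corff and Lehéricy [7], whose hypothesis follows from Condition 1.

### 3.3 Sample Complexity

Theorems 2–5 concern exact distributions. We obtain a finite-sample guarantee in a narrower setting. The states are observed directly on $M=(\mathbb R/2\pi\mathbb Z)^d$, and
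$$L=\Delta+b\cdot\nabla,\qquad b_j=\beta_j^\top\psi,$$
for known features $\psi=(\psi_1,\dots,\psi_k)^\top$.

> **Algorithm 1.** Drift estimation from non-sequence data
>
> **Input:** $N$ sets of three observations and an integer frequency $\lambda\ge1$.
>
> For $j=1,\dots,d$:
> 1. In each set, compute $\omega=\lambda(x_1+x_2-2x_3)_j$.
> 2. Let $\widehat H_j$ be the average of $\psi(x_3)\psi(x_3)^\top\cos\omega$ over the sets.
> 3. Let $\widehat y_j$ be the average of $(\psi(x_1)+2\psi(x_3))\sin\omega$.
> 4. Output $\widehat\beta_j=\frac{2\lambda}{9}\widehat H_j^{-1}\widehat y_j$.

**Theorem 6.** *Suppose that, for some $K\ge2$:*

- *all $b_j$ and $\psi_l$, and their partial derivatives up to order six, are bounded by $K$;*
- *$\|\partial_j^i\nu\|_{L^1}\le K$ for $i\le3$ and all $j$, $\ \alpha_0\le K$, and $\nu(\psi\psi^\top)\succeq I/K$;*
- *on $(0,1/K]$ the clock has a density $p$ with $|p(t)-p_0|\le Kt$, where $1/K\le p_0\le K$.*

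*There are absolute constants $C_1,C_2$ with the following property. For $\epsilon,\eta\in(0,1)$, take*
$$\lambda=\lceil(dkK)^{C_1}\epsilon^{-1/2}\rceil,\qquad N\ge(dkK)^{C_2}\epsilon^{-9}\log(2/\eta).$$
*Then $\max_j\|\widehat\beta_j-\beta_j\|\le\epsilon$ with probability at least $1-\eta$.*

The proof is in Appendix F. The algorithm solves $d$ linear systems and never estimates $\rho$, $\nu$ or $\alpha_0$. We do not claim that the exponent 9 is optimal.

## 4 Examples

**Two observations per set do not suffice in Theorem 3.** On the circle with uniform $\nu$, the generators $\partial^2+\partial$ and $\partial^2-\partial$ give the same law for pairs under every clock. This follows from (1) and the running example.

**The results fail for finite chains.** Let $Q$ be an irreducible rate matrix with a zero off-diagonal entry, and put $\tilde Q=Q+e^Q-I$. All off-diagonal entries of $\tilde Q$ are positive, so it is not a multiple of $Q$. Yet $e^{t\tilde Q}=\mathbb E\,e^{(t+N_t)Q}$, where $N_t$ is Poisson with mean $t$. Thus $\tilde Q$ under any clock produces the same data as $Q$ under another. The same construction shows why our competing models must also have continuous paths.

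**Compactness cannot simply be deleted from Theorem 4.** On $\mathbb R$, take $\rho=\delta_1$ and, for $\beta>0$,
$$L_\beta=\frac{\beta}{1-e^{-2\beta}}\,\partial^2-\beta x\,\partial,\qquad\nu_\beta=\mathcal N(0,e^{2\beta}).$$
An observation equals $e^{-\beta}s_i$ plus standard normal noise, so the law of the data does not depend on $\beta$. These generators are not proportional and have no continuous symmetry. Their transition operators are injective on bounded continuous functions.

## 5 Conclusions

For elliptic diffusions on compact manifolds, the sampling scheme of [12] identifies the dynamics without knowledge of the time distribution and without stationarity. Under a full-rank condition, only the unit of time and motion along continuous symmetries can be lost. For clocks that are not early we have proved identifiability but no convergence rate, and finding that rate is the main open problem. Degenerate noise and non-injective observation maps also remain open.

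## References

[1] S. Agmon. On the eigenfunctions and on the eigenvalues of general elliptic boundary value problems. *Comm. Pure Appl. Math.* 15, 1962.

[2] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.

[3] M. S. Agranovich. Elliptic operators on closed manifolds. In *Partial Differential Equations VI*, Encyclopaedia Math. Sci. 63, Springer, 1994.

[4] A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. *NIPS*, 2012.

[5] F. Barsotti, Y. De Castro, T. Espinasse and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. *Statist. Probab. Lett.* 94, 2014.

[6] J. Chorowski and M. Trabs. Spectral estimation for diffusions with random sampling times. *Stochastic Process. Appl.* 126, 2016.

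[7] É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022. arXiv:2006.14226.

[8] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.

[9a] L. P. Hansen and J. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.

[9b] L. P. Hansen, J. Scheinkman and N. Touzi. Spectral methods for identifying scalar diffusions. *J. Econometrics* 86, 1998.

[10] S. Hormoz, N. Desprat and B. Shraiman. Inferring epigenetic dynamics from kin correlations. *PNAS* 112, 2015.

[11] L. Hörmander. The spectral function of an elliptic operator. *Acta Math.* 121, 1968.

[12] T.-K. Huang and J. Schneider. Learning hidden Markov models from non-sequence data via tensor decomposition. *NIPS*, 2013.

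[13] H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger. Towards a mathematical theory of trajectory inference. arXiv:2102.09204.

[14] A. S. Markus and V. I. Matsaev. Comparison theorems for spectra of linear operators and spectral asymptotics. *Trudy Moskov. Mat. Obshch.* 45, 1982.

[15] N. D. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.

[16] R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52, 2024.

[17] P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics* 1, 1973.

[18] Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 2008.

[19] C. Weinreb, S. Wolock, B. Tusi, M. Socolovsky and A. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS* 115, 2018.

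## A Proof of Theorem 1

By (F3), $\mu_j\sim(j/(c_d\operatorname{vol}(a)))^{2/d}$. Let $s_j(T)$ be the decreasing singular values of $T$, and put $\sigma_j=-\log s_j(T)$. This sequence is nondecreasing and bounded below.

We use Ky Fan's principle: $\operatorname{tr}(S\Pi)\ge\sum_{j\le n}\mu_j$ for every orthogonal projection $\Pi$ of rank $n$ onto smooth functions.

### A.1 Cancellation affects few eigenvalues

Call an eigenvalue $\zeta$ of $-A$ *good* if $|g(\zeta)|\ge g(\operatorname{Re}\zeta)/2$. List the good eigenvalues as $\zeta_1,\zeta_2,\dots$ by increasing real part, with algebraic multiplicity.

**Lemma 1.** $\operatorname{Re}\zeta_j\sim\mu_j$.

*Proof.* Every eigenvalue has $\operatorname{Re}\zeta\ge0$ by (F1). For a unit eigenfunction $f$,
$$\operatorname{Re}\zeta=\langle Sf,f\rangle+O(1),\qquad|\operatorname{Im}\zeta|\le\|vf\|\le C(1+\operatorname{Re}\zeta)^{1/2}.$$
Fix an integer $r\ge2$ and an eigenvalue $\zeta=\mu+iy$ in the window $r^2\le\mu<(r+1)^2$. Then $|y|\le C_0r$. Put
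$$D_r=\ell'((r-1)^2)-\ell'((r+2)^2)\ge0.$$

Let $\mathbb E_\mu$ denote expectation under $e^{-\mu t}\rho(dt)/g(\mu)$. This law has mean $\ell'(\mu)$. Concavity of $\ell$ gives
$$\mathbb E_\mu e^{\pm r(t-\ell'(\mu))}=\exp\big(\ell(\mu)-\ell(\mu\mp r)\mp r\ell'(\mu)\big)\le e^{rD_r}.$$
Since $\cosh x\ge1+x^2/2$, we get $r^2\operatorname{Var}_\mu(t)/2\le e^{rD_r}-1$. Therefore
$$\frac{|g(\zeta)|}{g(\mu)}\ge\mathbb E_\mu\cos\big(y(t-\ell'(\mu))\big)\ge1-C_0^2(e^{rD_r}-1).$$
So there is a constant $\eta>0$ such that every eigenvalue in the window is good whenever $D_r\le\eta/r$.

Now $\sum_rD_r\le3\ell'(1)<\infty$. The exceptional $r$ therefore satisfy $\sum1/r<\infty$, and so have density zero. By (F3), window $r$ contains $O(r^{d-1})$ eigenvalues. Hence only $o(\mu^{d/2})$ eigenvalues with real part at most $\mu$ fail to be good, and (F3) gives the claim. ∎

Choose an $A$-invariant space $V_n$ of dimension $n$, spanned by generalized eigenfunctions, on which $-A$ has eigenvalues $\zeta_1,\dots,\zeta_n$. Then $TV_n=V_n$, and
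$$-\log|\det(T|_{V_n})|=-\sum_{j\le n}\log|g(\zeta_j)|\le\sum_{j\le n}\ell(\operatorname{Re}\zeta_j)+n\log2.\tag{3}$$

### A.2 Singular values

**Lemma 2.** *For every $\varepsilon\in(0,1)$ and all $j$,*
$$\sigma_j\ge\ell((1-\varepsilon)\mu_j)-C_\varepsilon.\tag{4}$$
*Moreover, $\sigma_j$ grows at most polynomially, and $\sigma_j=O(\log j)$ if and only if $\rho$ is early.*

*Proof.* We first show that, for fixed $t>0$,
$$-\log s_j(e^{tA})\sim t\mu_j.\tag{5}$$
Under the semigroup, the logarithm of an $n$-dimensional volume has derivative $\operatorname{Re}\operatorname{tr}(A\Pi)$, where $\Pi$ projects onto the evolving span. This is at most $-\sum_{j\le n}\mu_j+Cn$. On $V_n$, volumes are multiplied by $\exp(-t\sum_{j\le n}\operatorname{Re}\zeta_j)$.

The largest volume factor is the product of the first $n$ singular values. Lemma 1 therefore gives
$$\sum_{j\le n}-\log s_j(e^{tA})\sim t\sum_{j\le n}\mu_j.$$
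The summands are monotone. Comparing the sums at $n$ and at $(1\pm\varepsilon)n$ proves (5).

Let $t_0=\inf\operatorname{supp}\rho$. If $t_0>0$, then $T$ is $e^{t_0A}$ times a bounded operator, and $\ell(\mu)\sim t_0\mu$. So (5) implies (4).

Suppose $t_0=0$. We use the logarithmic convexity argument of Agmon and Nirenberg [2]. Choose $c_0\ge0$ so that $S_0=S-h+c_0\ge S+1$. For $f\ne0$ put
$$u(t)=e^{-c_0t}e^{tA}f,\qquad R(t)=\frac{\langle S_0u,u\rangle}{\|u\|^2}.$$
Then $(\log\|u\|)'=-R$, and
$$R'=-2\Big(\frac{\|S_0u\|^2}{\|u\|^2}-R^2\Big)+\frac{\langle[S_0,v]u,u\rangle}{\|u\|^2}\le CR.$$
The inequality uses Cauchy–Schwarz and the fact that $[S_0,v]$ has order at most two. In particular $u$ never vanishes. For $0<t\le\delta$ it follows that
$$\frac1t\int_0^tR\ge e^{-C\delta}\,\frac1\delta\int_0^\delta R.\tag{6}$$

Fix $\delta$ with $e^{-C\delta}\ge1-\varepsilon/2$. For large $j$, (5) gives a subspace of codimension $j-1$ on which $\|e^{\delta A}f\|\le e^{-\delta(1-\varepsilon/2)\mu_j}\|f\|$. On this subspace, (6) and (F1) give
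$$\|e^{tA}f\|\le Ce^{-\min(t,\delta)(1-\varepsilon)\mu_j}\|f\|\qquad(t>0).$$
Integrate against $\rho$ and use $e^{-\delta\mu}\le g(\mu)/\rho((0,\delta])$. This yields $s_j(T)\le C_\varepsilon g((1-\varepsilon)\mu_j)$, which is (4).

Finally, $\sum_{j\le n}\sigma_j$ is at most the right side of (3). Using this at $2n$, with monotonicity, gives $\sigma_n\le2\ell(\operatorname{Re}\zeta_{2n})+C$. Since $\ell(\mu)=O(\mu)$, the growth is polynomial, and it is $O(\log n)$ for an early clock. Conversely, $\sigma_j=O(\log j)$ and (4) imply $\ell(\mu)=O(\log\mu)$. ∎

### A.3 Invariant subspaces determine the metric

Let $\Pi_n$ be the orthogonal projection onto $V_n$.

**Lemma 3.** *If $\tilde a$ is not a constant multiple of $a$, then*
$$\liminf_{n\to\infty}\frac{\|\Pi_n-\tilde\Pi_n\|_{\rm HS}^2}{n}>0.$$

*Proof.* Let $\phi_j$ be orthonormal eigenfunctions of $S$, and let $E_n$ project onto the first $n$. Put $p_j=\|\Pi_n\phi_j\|^2\in[0,1]$, so that $\sum_jp_j=n$. Taking the real part of the trace of $-A$ on $V_n$ gives
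$$\operatorname{tr}(S\Pi_n)=\sum_{j\le n}\operatorname{Re}\zeta_j+O(n).$$
By Lemma 1,
$$\sum_{j\le n}(1-p_j)(\mu_n-\mu_j)+\sum_{j>n}p_j(\mu_j-\mu_n)=\operatorname{tr}(S\Pi_n)-\sum_{j\le n}\mu_j=o(n\mu_n).$$
All summands on the left are nonnegative. Thus $\sum_{j\le(1-\varepsilon)n}(1-p_j)=o(n)$ for each $\varepsilon>0$, and so $\|\Pi_n-E_n\|_{\rm HS}^2=o(n)$. The same holds for the second operator.

If the conclusion fails, then $\|E_n-\tilde E_n\|_{\rm HS}^2=o(n)$ along a subsequence. Rescale $\tilde a$ so that $\operatorname{vol}(\tilde a)=\operatorname{vol}(a)$. This does not change $\tilde E_n$.

Elliptic regularity bounds both $\|\tilde SE_n\|_{\rm HS}$ and $\|\tilde S\tilde E_n\|_{\rm HS}$ by $C\mu_n\sqrt n$. Along the subsequence,
$$|\operatorname{tr}(\tilde SE_n)-\operatorname{tr}(\tilde S\tilde E_n)|\le\|E_n-\tilde E_n\|_{\rm HS}\big(\|\tilde SE_n\|_{\rm HS}+\|\tilde S\tilde E_n\|_{\rm HS}\big)=o(n\mu_n).$$
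By Ky Fan's principle, the first $n$ eigenvalues of $(S+\tilde S)/2$ then have sum at most $(1+o(1))\sum_{j\le n}\mu_j$. By (F3), this forces $\operatorname{vol}((a+\tilde a)/2)\ge\operatorname{vol}(a)$.

But $a\mapsto(\det a)^{-1/2}$ is strictly convex on positive definite matrices. Hence the rescaled $\tilde a$ equals $a$, a contradiction. ∎

### A.4 Completion of the proof

Since $\tilde T=TG$, we have $\tilde\sigma_j=\sigma_j+O(1)$. Part 1 now follows from Lemma 2. For part 2, assume that $a$ and $\tilde a$ are not proportional. We show that $\sigma_j=O(\log j)$, so that $\rho$ is early. Define
$$\Phi(n)=\sum_{i<n}i(\sigma_{i+1}-\sigma_i),$$
and fix $\varepsilon\in(0,1)$.

**Step 1: most directions of $V_n$ have small preimages.** Lemma 1, together with (4) for a sufficiently small parameter, gives
$$\ell(\operatorname{Re}\zeta_j)\le\sigma_{\lfloor(1+\varepsilon)j\rfloor}+C_\varepsilon.$$
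For each $i$, at most $2\varepsilon i$ integers $j$ satisfy $j\le i<\lfloor(1+\varepsilon)j\rfloor$. Hence
$$\sum_{j\le n}\big(\sigma_{\lfloor(1+\varepsilon)j\rfloor}-\sigma_j\big)\le2\varepsilon\Phi(2n).$$

Let $e^{-\tau_1}\ge\dots\ge e^{-\tau_n}$ be the singular values of $T|_{V_n}$. Then $\tau_j\ge\sigma_j$, and (3) yields
$$\sum_{j\le n}(\tau_j-\sigma_j)\le\mathcal E_n:=2\varepsilon\Phi(2n)+C_\varepsilon n.$$
For $1\le r<n$, each of the last $r$ summands is at least $\tau_{n-r}-\sigma_n$. So $\tau_{n-r}\le\sigma_n+\mathcal E_n/r$.

Consequently there is a subspace $W\subset V_n$ of dimension $n-r$ on which $T$ has a linear right inverse of norm at most
$$C\exp(\sigma_n+\mathcal E_n/r).\tag{7}$$
Apply the same argument to $\tilde T$, using $\tilde\sigma_j=\sigma_j+O(1)$, and compose the resulting right inverse with $G$. After enlarging the constants, we obtain a subspace $\tilde W\subset\tilde V_n$ of dimension $n-r$ on which $T$ also has a right inverse bounded by (7).

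**Step 2: combining the two subspaces.** The singular values of $(I-\Pi_n)|_{\tilde V_n}$ lie in $[0,1]$, and their squares sum to $\frac12\|\Pi_n-\tilde\Pi_n\|_{\rm HS}^2$. By Lemma 3 there is a $\delta>0$, independent of $\varepsilon$, with the following property. For all large $n$, some $Z\subset\tilde V_n$ satisfies
$$\dim Z\ge6\delta n,\qquad\operatorname{dist}(f,V_n)\ge\delta\|f\|\quad(f\in Z).$$
We may take $\delta\le1/8$ to be a power of $1/2$.

For large $k$, let $r=\delta2^k$ and $2^{k-1}\le n\le2^k$. Then $\dim(\tilde W\cap Z)\ge2r$. The sum $W\oplus(\tilde W\cap Z)$ is direct and has dimension at least $n+r$. Its projections onto the two summands have norm at most $2/\delta$.

Thus $T$ has a right inverse on this sum, bounded by a constant times (7). The min–max principle gives
$$\sigma_{n+r}-\sigma_n\le\mathcal E_n/r+C.\tag{8}$$

**Step 3: a recurrence.** Put $x_k=\Phi(2^k)/2^k\ge0$. From the definition of $\Phi$,
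$$x_k-\tfrac12x_{k-1}\le\sigma_{2^k}-\sigma_{2^{k-1}}\le2x_k.\tag{9}$$
Sum (8) over the $1/(2\delta)$ consecutive blocks of length $r$ between $2^{k-1}$ and $2^k$. For all $k\ge k_0$,
$$x_k\le\tfrac12x_{k-1}+\frac{2\varepsilon}{\delta^2}\,x_{k+1}+C'_\varepsilon.\tag{10}$$

By Lemma 2 there is a $P\ge2$ with $x_k=o(P^k)$. Choose $\varepsilon=\delta^2/(8P)$. For $\eta>0$, the sequence $x_k-\eta P^k$ attains a maximum $X$. If $X\ge0$ and it is attained at some $k\ge k_0$, then (10) gives
$$X+\eta P^k\le\tfrac34X+\tfrac12\eta P^k+C'_\varepsilon.$$
In every case $X\le\max(4C'_\varepsilon,\max_{k<k_0}x_k)$. Letting $\eta\to0$ shows that $(x_k)$ is bounded. By (9), $\sigma_j=O(\log j)$. ∎

## B Proof of Theorem 2

We work with real functions. Since $T$ commutes with $L$, elliptic regularity shows that it maps $C^\infty$ continuously into itself. Call $f$ *centered* if $\mathbb Ef(x_1)=0$. For centered $f_i$ and $r=2,3$, equation (1) gives
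$$\kappa_r\,\nu\Big(\prod_iTf_i\Big)=\tilde\kappa_r\,\tilde\nu\Big(\prod_i\tilde Tf_i\Big).\tag{11}$$

If $\tilde Tf=0$, then $f$ is centered, and (11) gives $Tf=0$. So $\tilde T$ is injective. Each of $T,\tilde T$ is therefore invertible on the generalized eigenspaces of its generator. By (F2), both $TC^\infty$ and $\tilde TC^\infty$ are dense in $C^\infty$.

For centered $f$, define $U(Tf)=(\tilde\kappa_2/\kappa_2)^{1/2}\,\tilde Tf$. By (11), $U$ extends to a unitary map between the mean-zero subspaces of $L^2(\nu)$ and $L^2(\tilde\nu)$.

In either space write $u*w=uw-\langle u,w\rangle$. For mean-zero $u,w\in TC^\infty$, the case $r=3$ of (11) says that
$$U(u*w)=\gamma\,(Uu*Uw),\qquad\gamma=\frac{\tilde\kappa_3\tilde\kappa_2^{-3/2}}{\kappa_3\kappa_2^{-3/2}}.$$
Any orthonormal pair of bounded functions satisfies $\langle u*u,w*w\rangle-\|u*w\|^2=-1$. Applying this in both spaces gives $\gamma=1$. The function
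$$\kappa_3\kappa_2^{-3/2}=\frac{2\sqrt{\alpha_0+1}}{\alpha_0+2}$$
is strictly decreasing for $\alpha_0\ge0$, so $\tilde\alpha_0=\alpha_0$.

Set $U1=1$. Then $UT=\tilde T$, and $U(uw)=(Uu)(Uw)$ for $u,w\in TC^\infty$. By continuity this holds for all $w\in L^2(\nu)$. Multiplication by $u$ is thus unitarily equivalent to multiplication by $Uu$, so $\|Uu\|_\infty=\|u\|_\infty$.

By density, $U$ is a unital algebra automorphism of $C(M)$. Hence $U=C_\varphi$ for a homeomorphism $\varphi$. Near any point, $TC^\infty$ contains a coordinate system, and these functions remain smooth after composition with $\varphi$. So $\varphi$ is smooth. By symmetry its inverse is smooth too. ∎

## C Proof of Theorem 3

### C.1 High-frequency expansion

We use the classical WKB construction. Let $\chi$ be real, smooth and compactly supported. Let $\theta$ be real and smooth, with $q:=a(d\theta,d\theta)>0$ on the support of $\chi$. Then
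$$e^{-i\lambda\theta}Le^{i\lambda\theta}=-\lambda^2q+i\lambda B+L,\qquad Bu=2a(d\theta,du)+(L\theta)u.$$
Put $u_{-1}=0$ and $u_0=e^{-\tau q}\chi$. For $j\ge1$, solve
$$(\partial_\tau+q)u_j=Bu_{j-1}-Lu_{j-2},\qquad u_j|_{\tau=0}=0.$$
By induction, $u_j$ is $e^{-\tau q}$ times a polynomial in $\tau$. Its coefficients are real differential operators of order at most $j$ applied to $\chi$.

Let $W(t)=e^{i\lambda\theta}\sum_{j\le J}(i/\lambda)^ju_j(\lambda^2t)$. The recursion gives
$$(\partial_t-L)W=\lambda^2e^{i\lambda\theta}\big[(i/\lambda)^{J+1}(Lu_{J-1}-Bu_J)+(i/\lambda)^{J+2}Lu_J\big].$$
Apply Duhamel's formula, use that $e^{tL}$ contracts the sup norm, and average over $t\sim\rho$. For $f=\chi e^{i\lambda\theta}$ we obtain
$$\Big\|Tf-e^{i\lambda\theta}\sum_{j\le J}(i/\lambda)^j\,\mathbb E\,u_j(\lambda^2t)\Big\|_\infty\le C\Big(\frac{\|\chi\|_{C^{J+1}}}{|\lambda|^{J+1}}+\frac{\|\chi\|_{C^{J+2}}}{|\lambda|^{J+2}}\Big).\tag{12}$$

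We allow $\chi$ to depend on $\lambda$, with supports in a fixed compact set on which $q>0$, and with $\|\chi\|_{C^j}=O(|\lambda|^{j/2})$. Taking $J$ large makes the error in (12) smaller than any prescribed power of $1/|\lambda|$. Repeated integration by parts also gives $\nu(Tf)=O(|\lambda|^{-p})$ for every $p$.

For an early clock, $g$ has a polynomial lower bound. These errors, and the additional terms in (1), are then negligible. Splitting the expectation at $\mu t=C\log\mu$ also gives
$$\mathbb E[(\mu t)^je^{-\mu t}]\le C_j\,g(\mu)\log^j\mu\qquad(\mu\ge2).\tag{13}$$

Below we use the pair moment with test functions $(f,\bar f)$ and the triple moment with test functions $(f,f,\chi e^{-2i\lambda\theta})$.

### C.2 The diffusion matrix

Fix a point $x_0$ and a covector $\xi\ne0$. In coordinates take $\theta=\xi\cdot x$ and $\chi=\chi_0(\lambda^{1/2}(x-x_0))$, where $\chi_0\ge0$ is a nonzero bump function. Put $q_0=a_{x_0}(\xi,\xi)$.

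On the support of $\chi$ we have $q=q_0+O(\lambda^{-1/2})$. By (1), (12) and (13), the two moments equal
$$\kappa_2\nu(x_0)g(\lambda^2q_0)^2\int\chi^2,\qquad\kappa_3\nu(x_0)g(\lambda^2q_0)^2g(4\lambda^2q_0)\int\chi^3,\tag{14}$$
each with relative error $O(\lambda^{-2/5})$. Their ratio is the same in both models, so
$$\ell(\mu q_0)-\tilde\ell(\mu\tilde q_0)=\gamma_0+O(\mu^{-1/5}),\tag{15}$$
where $\gamma_0$ depends only on $\alpha_0$ and $\tilde\alpha_0$.

Suppose that $q_0/\tilde q_0$ takes two values $r_1<r_2$ as $(x_0,\xi)$ varies. Then $\ell(r_2\mu)-\ell(r_1\mu)=O(\mu^{-1/5})$. Summing along a geometric sequence makes $\ell$ bounded, which is false. Hence $\tilde a$ is a constant multiple of $a$.

Change the time unit of the second model so that $\tilde a=a$. Now $\ell-\tilde\ell=\gamma_0+O(\mu^{-1/5})$. The first expression in (14) then shows that $\nu/\tilde\nu$ is constant, so $\nu=\tilde\nu$.

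Put $m(\mu)=\mu\ell'(\mu)$, the derivative of $\ell$ with respect to $\log\mu$. By (13), $m=O(\log\mu)$, and the second derivative in that variable is $O(\log^2\mu)$. Taylor's formula with step $\mu^{-1/10}$ therefore gives
$$m(\mu)-\tilde m(\mu)=O(\mu^{-1/11}).\tag{16}$$

### C.3 The drift

Fix $x_0$ and a unit covector $\xi$. Choose $\theta$ with $q\equiv1$ near $x_0$ and $d\theta(x_0)=\xi$. The distance from a suitable nearby point has these properties. Let $\chi\ge0$ be a fixed nonzero bump supported in that neighborhood.

Now $u_1=\tau e^{-\tau}B\chi$, so
$$Tf=e^{i\lambda\theta}g(\lambda^2)\Big(\chi+\frac i\lambda\,m(\lambda^2)B\chi+O(|\lambda|^{-3/2})\Big).$$
The triple moment $Y$ consequently satisfies
$$\lambda\,\frac{\operatorname{Im}Y}{\operatorname{Re}Y}=\Gamma(\lambda^2)\,\frac{\nu(\chi^2B\chi)}{\nu(\chi^3)}+O(\lambda^{-1/2}),\qquad\Gamma(\mu)=2m(\mu)-\tfrac12m(4\mu).$$
The difference $w=L-\tilde L$ is a vector field, and $B-\tilde B$ is multiplication by $w\theta$. Comparing the models and using (16) gives
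$$\Gamma(\mu)\,\nu(\chi^3\,w\theta)=O(\mu^{-1/11}).$$
If $\nu(\chi^3w\theta)\ne0$, then
$$m(\mu)=\tfrac12\sum_{j\ge0}4^{-j}\Gamma(4^j\mu)=O(\mu^{-1/11}).$$
This again makes $\ell$ bounded. So $\nu(\chi^3w\theta)=0$ for every such $\chi$, and hence $\xi(w(x_0))=0$. Since $x_0$ and $\xi$ were arbitrary, $w=0$. ∎

## D Proof of Theorem 4 and Corollary 1

Theorem 2 gives $\tilde T=C_\varphi T$, so $\tilde T^*=T^*C_\varphi^*$. If $\rho$ is early, then so is $\tilde\rho$ by Theorem 1, and Theorem 3 gives $\tilde L=cL$. Assume from now on that $\rho$ is not early.

**Step 1: the metrics agree.** Theorem 1, applied to the adjoints, gives $\tilde a=ca$. Change the time unit of the second model so that $c=1$.

The generator $L'=C_\varphi^{-1}\tilde LC_\varphi$, with clock $\tilde\rho$, has expected transition operator $TC_\varphi$. By Theorem 1, its diffusion matrix is also a constant multiple of $a$. Conjugation by a diffeomorphism preserves total Riemannian volume, so this constant is 1.

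Thus $w=\tilde L-L$ and $w'=L'-L$ are vector fields. The identity $\tilde L\tilde T=\tilde T\tilde L$ becomes $L'T=T\tilde L$. Subtracting $LT=TL$ gives
$$w'T=Tw\quad\text{on }C^\infty(M).\tag{17}$$

**Step 2: any two vector fields satisfying (17) generate isometries.** Let $e^{sw}$ denote composition with the flow of $w$. Differentiating $e^{-sw'}Te^{sw}f$ in $s$ shows that $Te^{sw}=e^{sw'}T$.

The generator $e^{-sw'}Le^{sw'}$, with clock $\rho$, therefore has expected transition operator
$$e^{-sw'}Te^{sw'}=T\,(e^{-sw}e^{sw'}).$$
Theorem 1 and the volume comparison show that its diffusion matrix is $a$. So $w'$ is a Killing field. For $w$, apply the same argument to the adjoint of $e^{-sw}Te^{sw}=(e^{-sw}e^{sw'})\,T$.

**Step 3: the common generator.** Let $\mathfrak g$ be the set of all vector fields $w$ for which some vector field $w'$ satisfies (17). It is a Lie algebra of Killing fields, and hence finite-dimensional.

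Write $L=\Delta_a+b$, where $\Delta_a$ is the Laplace–Beltrami operator and $b$ is a vector field. Killing fields commute with $\Delta_a$. So (17) and $LT=TL$ give
$$[w',b]\,T=[w',L]\,T=T\,[w,L]=T\,[w,b].$$
Thus $[w,b]\in\mathfrak g$ for every $w\in\mathfrak g$.

It follows that the flow of each $w\in\mathfrak g$ preserves the affine space $b+\mathfrak g$. It also preserves the Riemannian $L^2$ norm of vector fields. It therefore fixes the unique element $b_0$ of $b+\mathfrak g$ of least norm.

Hence $L_0=\Delta_a+b_0$ commutes with all of $\mathfrak g$. Both $z=L-L_0$ and, by Step 1, $\tilde z=\tilde L-L_0$ lie in $\mathfrak g$. Restoring the time unit proves (2).

The field $z$ commutes with $L=L_0+z$. If $L$ has no continuous symmetry, then $z=0$. Then $\tilde z$ commutes with $L$, so $\tilde z=0$ as well.

**The converse.** Given (2), take $\rho=\delta_1$ and $\tilde\rho=\delta_{1/c}$. Condition 1 holds, and
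$$T=e^ze^{L_0},\qquad\tilde T=e^{\tilde z}e^{L_0}=C_\varphi T,\qquad\text{where }C_\varphi=e^{\tilde z}e^{-z}.$$
Choose $\tilde\alpha_0=\alpha_0$, and choose $\tilde\nu$ with $\varphi_*\tilde\nu=\nu$. The map $\varphi$ carries one Dirichlet process to the other, so the data have the same law for every set size. ∎

**Proof of Corollary 1.** Give the two models the same $\nu$ and $\alpha_0$, which makes them equivalent. Condition 1 was used above only to obtain $\varphi$, and here $\varphi$ is the identity. So $\tilde L=cL$. If $e^L=e^{cL}$, comparing moduli at an eigenvalue with nonzero real part gives $c=1$. ∎

## E Proof of Theorem 5

We use the following case of [7, Theorem 1]. Let $X=(X_1,X_2)$ be compactly supported, with entire characteristic function $\Psi$. Suppose that, for every complex vector $\xi$, neither $\Psi(\xi,\cdot)$ nor $\Psi(\cdot,\xi)$ vanishes identically. Let $\epsilon_1,\epsilon_2,X$ be independent. Within this class, the law of $(X_1+\epsilon_1,X_2+\epsilon_2)$ determines the laws of the signal and the noise up to translation.

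Take $X_i=F(x_i)$ and $f=e^{i\xi\cdot F}$. If $\Psi(\xi,0)=0$, then $\nu(Tf)=0$. By (1) and Condition 1,
$$\Psi(\xi,-\bar\xi)=\kappa_2\,\nu(|Tf|^2)>0.$$
Since $\Psi$ is symmetric, the hypothesis holds in both models.

The translations in the two coordinates coincide, because $X_1$ and $X_2$ have the same mean. Remove this translation. The noise laws then agree, and their characteristic function is nonzero near the origin. The characteristic functions of the signal triples therefore agree near the origin, and everywhere by analyticity.

The law of $x_1$ has full support, so $F(M)=\tilde F(\tilde M)$. Both maps are embeddings, so $F^{-1}\circ\tilde F$ is a diffeomorphism. It makes the two models equivalent. ∎

## F Proof of Theorem 6

In this appendix, implied constants are at most a fixed power of $dkK$. Take $\theta$ to be the $j$-th coordinate. The function $e^{i\lambda\theta}$ is well defined on the torus for integer $\lambda$, and
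$$q=1,\qquad B=2\partial_j+b_j.$$
Apply (12) with $J=4$ and $\chi\in\{1,\psi_l,\psi_l\psi_{l'}\}$. The recursion involves boundedly many applications of $B$ and $L$, and derivatives of order at most six. The remainder is therefore $O(\lambda^{-5})$.

For $\tau=\lambda^2t$ and bounded $r$, the assumption on the clock gives
$$\mathbb E[\tau^re^{-\tau}]=p_0\,r!\,\lambda^{-2}+O(\lambda^{-4}).$$
Hence
$$T(\chi e^{i\lambda\theta})=\frac{p_0}{\lambda^2}\,e^{i\lambda\theta}\Big(\chi+\frac i\lambda B\chi+\frac{R}{\lambda^2}+O(\lambda^{-3})\Big),$$
where $R=O(1)$ is real.

Integrating the term of index $r\le3$ in (12) by parts $3-r$ times gives $\nu(T(\chi e^{i\lambda\theta}))=O(\lambda^{-5})$. The additional terms in the triple formula (1) are therefore $O(\lambda^{-9})$.

Put $\Lambda=\kappa_3p_0^3/(4\lambda^6)$. The frequencies $\lambda,\lambda,-2\lambda$ give
$$\mathbb E\Big[\prod_i\chi_i(x_i)\cos\omega\Big]=\Lambda\big(\nu(\chi_1\chi_2\chi_3)+O(\lambda^{-2})\big),$$
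$$\mathbb E\Big[\prod_i\chi_i(x_i)\sin\omega\Big]=\frac\Lambda\lambda\Big(\nu\big(\chi_2\chi_3B\chi_1+\chi_1\chi_3B\chi_2-\tfrac12\chi_1\chi_2B\chi_3\big)+O(\lambda^{-2})\Big).$$

For the amplitudes $(\psi_l,1,1)$, the last integrand is $2\partial_j\psi_l+\frac32b_j\psi_l$. For $(1,1,\psi_l)$, it is $-\partial_j\psi_l+\frac32b_j\psi_l$. The weights 1 and 2 in Algorithm 1 cancel the derivatives. With $H=\nu(\psi\psi^\top)$, we obtain
$$\Lambda^{-1}\,\mathbb E\widehat H_j=H+O(\lambda^{-2}),\qquad\frac{2\lambda}{9\Lambda}\,\mathbb E\widehat y_j=H\beta_j+O(\lambda^{-2}).\tag{18}$$

All averaged entries are bounded by $3K^2$. Hoeffding's inequality and a union bound show that, with probability at least $1-\eta$, (18) holds for the empirical averages, simultaneously for all $j$, with error
$$O\Big(\lambda^{-2}+\lambda^7\sqrt{\log(2/\eta)/N}\Big).$$
Finally, $\|H^{-1}\|\le K$ and $\|\beta_j\|^2\le K\nu(b_j^2)\le K^3$. Choosing $C_1$ and then $C_2$ large enough makes every $\widehat H_j$ invertible and gives $\|\widehat\beta_j-\beta_j\|\le\epsilon$. ∎
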